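\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb N}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Paths}{\mathrm{Paths}}
\newcommand{\Cyl}{\mathrm{Cyl}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\Heads}{\mathrm{Heads}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Cl}{\mathrm{Cl}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Probability 1 under all bounded measures:\\
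Banach-Mazur games, Petri nets and pushdown systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Varacca and V\"olzer, an $\omega$-regular property of a finite
system has probability~1 exactly when it is won in the Banach-Mazur game. This
holds for every bounded measure, that is, whenever the probabilities of single
steps stay away from zero. We study infinite systems and ask which properties
have probability~1 under \emph{all} bounded measures. For $\omega$-regular
properties of the firing sequences of a Petri net, we prove that these are
exactly the properties won by a move-counting strategy whose $n$th move has
length bounded in terms of $n$. We deduce that the question is decidable, and
Ackermann-complete. For pushdown systems with a parity condition, such
strategies are too weak. We prove that the question is then equivalent to
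correctness under a fairness assumption, and that it is decidable in
polynomial time.
\end{abstract}

\section{Introduction}

A program may violate its specification only along executions that nobody
expects to observe. One then calls it \emph{fairly correct}. There are two
classical ways of making this precise: the correct executions may be required
to have probability~1, or to form a \emph{large} set in the sense of Baire.
The second notion involves no numbers, and is characterised by the
Banach-Mazur game~\cite{Oxt57}. Varacca and V\"olzer~\cite{VV06} proved that
the two notions agree for $\omega$-regular properties of finite systems (see
also Staiger~\cite{Sta98}). Their theorem covers every \emph{bounded} measure:
the probability of a step may depend on the whole past, as long as it stays
above some positive constant. A finite system can thus be verified without
knowing its probabilities.

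Brihaye and Menet~\cite{BM13} examined the part played by \emph{simple
strategies} in this result. On a finite graph, a bounded winning strategy
guarantees probability~1, and they showed that a move-counting one does too.
They also showed that the converse implications fail for general winning
conditions, that the coincidence fails for context-free specifications, and
that the relations between strategies change on infinite graphs.

Concurrent programs which create processes, and programs with recursive
procedures, have infinitely many states. Their standard models are Petri nets
and pushdown systems, and the theorem of Varacca and V\"olzer is false for
both. Consider a pool of tasks in which each step either completes a task or
splits one in two. Termination is a large property, yet its probability is less
than~1 if splitting is the more likely step. What made the theorem useful can
nevertheless still be asked for: \emph{is the system almost surely correct
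whatever the probabilities are?} We call a property \emph{robustly almost sure}
if it has probability~1 under every bounded measure.

\medskip
\noindent\textbf{Our contributions.}
We characterise and decide this notion for both models. Call a move-counting
strategy \emph{graded} if the length of its $n$th move is bounded by a function
of $n$ alone. Our main result is that an $\omega$-regular property of the firing
sequences of a Petri net is robustly almost sure if and only if it is won by a
graded strategy (Theorem~\ref{thm:petri}). One strategy, depending only on the
net, wins all these properties. Every other $\omega$-regular property has
arbitrarily small probability under suitable bounded measures. We then prove
that the question is decidable for arbitrary Petri nets, and
Ackermann-complete (Theorem~\ref{thm:decide}).

For pushdown systems, graded strategies are no longer sufficient. We prove that
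a Muller condition on control states is robustly almost sure if and only if it
holds on all runs that are fair in a suitable sense. For parity conditions this
can be checked in polynomial time (Theorem~\ref{thm:pushdown}).

Throughout, every choice of the system is resolved by the measure, so there is
no additional nondeterminism. Our results concern all bounded measures at once,
and do not decide almost-sure correctness for one given family of weights.

\medskip
\noindent\textbf{Earlier work.}
Both models have mostly been studied with given weights. For Petri nets,
Abdulla, Ben Henda and Mayr~\cite{AHM07} decided whether an upward-closed set is
visited infinitely often with probability~1, and left open the same question
for probability~0. Long-run frequencies for one and two counters are analysed
in~\cite{BKKN15}, and weights which are polynomial in the marking lead to
undecidability~\cite{FHY23}. For pushdown systems with given probabilities,
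almost-sure model checking is decidable~\cite{EKM06}, but it is
PosSLP-hard~\cite{EY09} and no polynomial algorithm is known.

Methods which ignore the numbers go back to Pnueli's extreme
fairness~\cite{Pnu83}, a refinement of which is complete for finite
systems~\cite{PZ93}. The results closest to ours treat infinite families of
finite systems. The patterns of Esparza, Gaiser and Kiefer~\cite{EGK12}, which
resemble move-counting strategies, are complete for termination when each
initial state reaches finitely many states. Esparza, Ganty, Leroux and
Majumdar~\cite{EGLM16} decide almost-sure linear-time properties of population
protocols, where the number of tokens is constant. In these settings almost
every run ends in a finite bottom component. Here runs may escape to infinity,
and the main task is to determine which escapes a bounded measure can sustain.

\section{Banach-Mazur games on finitely branching graphs}

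In this paper, the edges of a graph $G$ are labelled by a finite alphabet $A$.
Every vertex has an outgoing edge, and the edges leaving a vertex carry
distinct labels. A path from a given vertex is therefore identified with a
word. Given an initial vertex $v_0$, the elements of the set
$\Paths(G,v_0)\subseteq A^\omega$ of infinite paths are called \emph{runs}. We
write $\Cyl(\pi)$ for the set of runs with prefix $\pi$. A set
$W\subseteq A^\omega$ is identified with the set of runs that it contains. We
recall that $W$ is $\omega$-regular if it is accepted by a complete
deterministic Muller automaton. We abbreviate ``bottom strongly connected
component'' to BSCC.

In the \emph{Banach-Mazur game} $(G,v_0,W)$, two players take turns in
extending a path from $v_0$ by a non-empty finite path. Pl.~1 starts, and
Pl.~0 wins if the resulting run lies in $W$. By~\cite{Oxt57}, Pl.~0 has a
winning strategy exactly when $W$ is large, that is, comeagre in
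$\Paths(G,v_0)$. A strategy is \emph{bounded} if the lengths of its moves are
bounded. It is \emph{move-counting}~\cite{GL12} if its $n$th move is a word
$h(v,n)$ depending only on $n$ and on the current vertex $v$.

\begin{definition}
A move-counting strategy $h$ is \emph{graded} if $\sup_v|h(v,n)|<\infty$ for
every $n\ge1$.
\end{definition}

On a finite graph, every move-counting strategy is graded.

\begin{definition}
A Borel probability measure $P$ on $\Paths(G,v_0)$ is \emph{bounded} if there
is $\varepsilon>0$ such that $P(\Cyl(\pi a))\ge\varepsilon P(\Cyl(\pi))$ for
every finite path $\pi a$ from $v_0$, with $a\in A$. A Borel set $W$ is
\emph{robustly almost sure} if $P(W)=1$ for every bounded measure $P$.
\end{definition}

For sequences of bits, bounded measures are the semi-random sources of Santha
and Vazirani~\cite{SV86}. We will define measures by giving the distribution of
the next edge after each finite path. The following form of the Borel-Cantelli
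lemma is standard.

\begin{lemma}\label{lem:bc}
Let $P$ be a bounded measure and $b\ge1$. Let $f$ be a partial map sending
finite paths $\pi$ from $v_0$ to words of length at most $b$ such that
$\pi f(\pi)$ is a path. Then almost every run with infinitely many prefixes in
the domain of $f$ has infinitely many prefixes of the form $\pi f(\pi)$.
\end{lemma}
\begin{proof}
Fix $n$. Given a run, let $\pi_1$ be its shortest prefix of length at least $n$
in the domain of $f$, and let $\pi_{k+1}$ be its shortest prefix of length at
least $|\pi_k|+b$ in this domain. The path $\pi_{k+1}$ determines which of
$\pi_1,\dots,\pi_k$ are followed by their image under $f$. Hence the
probability that $\pi_1,\dots,\pi_k$ exist and that none is followed by its
image is at most $(1-\varepsilon^b)^k$. We let $k$ tend to infinity and take
the union over $n$.
\end{proof}

The argument of~\cite[Proposition~4.4]{BM13} now applies to infinite graphs.

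\begin{proposition}\label{prop:sound}
Let $W$ be a Borel set. If Pl.~0 has a graded winning strategy for $(G,v_0,W)$,
then $W$ is robustly almost sure.
\end{proposition}
\begin{proof}
Let $h$ be such a strategy and $P$ a bounded measure. By Lemma~\ref{lem:bc},
almost every run has, for each $n$, infinitely many prefixes after which it
follows $h(\cdot,n)$. Choosing such prefixes for $n=1,2,\dots$ sufficiently far
apart exhibits the run as a play consistent with $h$.
\end{proof}

A converse requires some assumption on the graph, even for $\omega$-regular
sets.

\begin{example}[\textbf{Robustly almost sure set which is not large}]
\label{ex:tree}
Let $G$ be the full binary tree. Give a special label to each edge entering a
node of the form $w0^{|w|}$, and let $W$ be the set of runs with finitely many
special edges. Under a bounded measure, the edge taken at step $2n$ is special
with probability at most $(1-\varepsilon)^n$, so $P(W)=1$. But Pl.~1 can take a
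special edge in each of his moves, so $W$ is not large.
\end{example}

\section{Simple strategies on Petri nets}

A \emph{Petri net} $\cN$ consists of finite sets $S$ of places and $T$ of
transitions, vectors $\pre(t),\post(t)\in\N^S$ for $t\in T$, and an initial
marking $m_0\in\N^S$. We let $A=T\cup\{\sharp\}$, where $\sharp$ will signal a
deadlock. We put $\Delta(t)=\post(t)-\pre(t)$ and $\Delta(\sharp)=0$, and extend
$\Delta$ additively to words.

An \emph{extended marking} is an element $x$ of $(\N\cup\{\omega\})^S$, where
$\omega\pm k=\omega$. We write $\Omega(x)=\{s:x(s)=\omega\}$. For $J\subseteq S$,
we obtain $x^J$ from $x$ by putting $\omega$ on all places of $J$. The graph
$\overline G_\cN$ has the extended markings as vertices, and an edge labelled
$t$ from $x$ to $x+\Delta(t)$ whenever $x\ge\pre(t)$. If there is no such $t$,
then $x$ is \emph{dead} and carries a loop labelled $\sharp$. A word \emph{can
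be fired} from $x$ if it labels a path from $x$. The set $\Omega(x)$ does not
change along edges. The markings, for which this set is empty, form the usual
graph $G_\cN$ of the net. Runs, games and measures refer to $(G_\cN,m_0)$.

We view $\N\cup\{\omega\}$ as the one-point compactification of $\N$. The space
of extended markings is then compact, and the open sets
\[
U(x,k)=\{y:\ y(s)=x(s)\text{ for }s\notin\Omega(x),\ \
y(s)\ge k\text{ for }s\in\Omega(x)\},\qquad k\in\N,
\]
form a basis of neighbourhoods of $x$. We use two elementary facts.
\begin{description}
\item[Monotonicity.] If $w\in T^*$ can be fired from $x$, then it can be fired
from any $y\ge x$. In particular it leads from $x^J$ to $(x+\Delta(w))^J$.
\item[Continuity.] If $w\in A^*$ can be fired from $x$, then for $k$ large
enough it can be fired from every $y\in U(x,k)$.
\end{description}
The second fact also holds for words containing $\sharp$, because $y\le x$ and
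anything below a dead extended marking is dead.

We call \emph{sink} a finite BSCC $H$ of $\overline G_\cN$, and write
$\Omega(H)$ for the common value of $\Omega$ on its vertices. An infinite path
in $H$ is \emph{rich} if every finite path of $H$ occurs in it infinitely often.

\begin{definition}\label{def:settled}
A run $a_1a_2\cdots$, with successive markings $m_0,m_1,\dots$, is
\emph{settled} if there are a sink $H$, with $J=\Omega(H)$, and an index $i$
such that:
\begin{enumerate}
\item[(S1)] $m_i^J\in H$, and $a_{i+1}a_{i+2}\cdots$ labels a rich path of $H$
from $m_i^J$;
\item[(S2)] for every $k$, there are infinitely many $j$ such that
$m_j(s)\ge k$ for all $s\in J$.
\end{enumerate}
\end{definition}

A run which reaches a dead marking $m$ is settled, with $H=\{m\}$ and
$J=\emptyset$. Our aim is to show that Pl.~0 can force a settled run by a graded
strategy. The first step is to show that one can always pump towards a sink. A
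quantitative statement of this kind is due to Leroux~\cite{Ler22b}. We give a
short proof of the version that we need.

\begin{lemma}\label{lem:sink}
For every extended marking $x$, there are words $u,\sigma\in T^*$ and a sink
$H$, with $J=\Omega(H)\supseteq\Omega(x)$, such that $u\sigma$ can be fired from
$x$, $(x+\Delta(u))^J\in H$, and $\Delta(\sigma)$ is positive on
$J\setminus\Omega(x)$ and zero outside $J$.
\end{lemma}
\begin{proof}
Let $\Cl(y)$ be the closure of the set of extended markings reachable from $y$,
and let $\cJ(y)=\{\Omega(z):z\in\Cl(y)\}$. This finite non-empty family can only
shrink along a path. We may thus choose $y$ reachable from $x$ such that
$\cJ(y')=\cJ(y)$ for all $y'$ reachable from $y$. Let $J$ be a maximal element
of $\cJ(y)$. It contains $\Omega(x)$. By maximality,
\[
Z:=\{z\in\Cl(y):\Omega(z)=J\}=\{z\in\Cl(y):\Omega(z)\supseteq J\}.
\]
The first description shows that $Z$ is discrete, and the second that it is
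compact. Hence $Z$ is finite. By continuity, $Z$ is closed under successors, so
it contains a sink $H$.

Since $H\subseteq\Cl(y)$, some $y_0$ reachable from $y$ satisfies $y_0^J\in H$.
By monotonicity, every $y'$ reachable from $y_0$ satisfies $(y')^J\in H$. We also
have $J\in\cJ(y')$ for all these $y'$. We can therefore choose successively
$y_{i+1}$ reachable from $y_i$ and strictly larger than $y_i$ on every place of
$J\setminus\Omega(x)$. As $H$ is finite, $y_i^J=y_j^J$ for some $i<j$. We let
$u$ lead from $x$ to $y_i$, and $\sigma$ from $y_i$ to $y_j$.
\end{proof}

If Pl.~0 applied this lemma to the current marking, her moves could be
arbitrarily long. She will apply it to a nearby extended marking instead, chosen
from a finite list which depends on the number of the move.

\begin{proposition}\label{prop:strategy}
For every Petri net, Pl.~0 has a graded strategy $h_\cN$ such that every play
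consistent with $h_\cN$ is settled.
\end{proposition}
\begin{proof}
Fix $n\ge1$. Given an extended marking $x$, take $u,\sigma,H,J$ from
Lemma~\ref{lem:sink} and put $y=x+\Delta(u)$. Let $\tau$ be a path of $H$ from
$y^J$ which contains all paths of $H$ of length $n$. By monotonicity,
$\sigma^K$ can be fired from $y$ for all $K$, and $y+K\Delta(\sigma)$ tends to
$y^J$. By continuity, we can choose $K\ge n$ such that the non-empty word
\[
w_{x,n}=u\,\sigma^K\tau
\]
can be fired from $x$. We then choose $k_{x,n}$ so large that, for every
$m\in U(x,k_{x,n})$, the word $w_{x,n}$ can be fired from $m$ and
$m+\Delta(u\sigma^K)$ is at least $n$ on $\Omega(x)$.

By compactness, finitely many of the sets $U(x,k_{x,n})$ cover all extended
markings. For each marking $m$, we pick one of these finitely many sets which
contains $m$, and let $h_\cN(m,n)$ be the corresponding word $w_{x,n}$. This
strategy is graded.

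Consider a play consistent with $h_\cN$, with markings $m_0,m_1,\dots$. If it
contains $\sharp$, it is settled, so we assume that it does not. Let $H_n$ be
the sink used for the $n$th move of Pl.~0, let $J_n=\Omega(H_n)$, and let $i_n$
be the time at which the factor $\tau$ of this move begins. By construction,
$m_{i_n}^{J_n}\in H_n$ and $m_{i_n}\ge n$ on $J_n$.

Some set $J$ equals $J_n$ for infinitely many $n$. Let $r$ be the first of
these indices and $H=H_r$. By monotonicity, the play after time $i_r$ labels a
path of $\overline G_\cN$ with vertices $m_j^J$, and this path stays in $H$.
For every later $n$ with $J_n=J$, the sinks $H_n$ and $H$ share the vertex
$m_{i_n}^J$, so they are equal. For infinitely many $n$, the $n$th move of Pl.~0
thus passes through a marking which is at least $n$ on $J$, and then traverses
all paths of $H$ of length $n$. This gives (S1) and (S2).
\end{proof}

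\section{Link with bounded measures}

By Propositions~\ref{prop:sound} and~\ref{prop:strategy}, almost every run of a
Petri net is settled, under any bounded measure. We now show that, conversely,
a single settled counterexample can be turned into a bounded measure under
which counterexamples are likely. The weights of this measure are read off the
counterexample itself.

\begin{proposition}\label{prop:measure}
Let $W$ be $\omega$-regular. If some settled run lies outside $W$, then for
every $0<\eta<1$ there is a bounded measure $P$ such that $P(W)\le2\eta$.
\end{proposition}
\begin{proof}
Let $\rho=a_1a_2\cdots\notin W$ be settled, with $H$, $J$ and $m_j$ as in
Definition~\ref{def:settled}. Let $\cA$ be a complete deterministic Muller
automaton for $W$. The rich path of (S1), together with the states of $\cA$
along $\rho$, is a path in the finite product graph $H\times\cA$. Let $C$ be the
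strongly connected set of vertices which it visits infinitely often. The states
of $\cA$ occurring in $C$ form a rejecting set.

We first check, by a classical argument (compare~\cite{Sta98,BGK03}), that $C$
is a BSCC. Otherwise $C$ can be left from each of its vertices. Take $z\in H$
and let $(z,q_1),\dots,(z,q_r)$ be the vertices of $C$ above $z$. We choose
cycles $\theta_1,\dots,\theta_r$ of $H$ at $z$ such that the path
$\theta_1\cdots\theta_l$ from $(z,q_l)$ visits a vertex outside $C$. If
$\theta_1\cdots\theta_{l-1}$ already does so, $\theta_l$ is empty. If not, we
continue by a path leaving $C$, and complete it to a cycle of $H$. The cycle
$\theta_1\cdots\theta_r$ occurs infinitely often in the rich path, so $C$ is
left infinitely often, which is absurd.

By (S2), there are $(z,q)\in C$ and times $j_1<j_2<\cdots$ at which the product
path is in $(z,q)$, such that $m_{j_l}(s)$ tends to infinity for all $s\in J$.
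For $l$ large, the factor $\theta$ of $\rho$ between times $j_1$ and $j_l$ is a
cycle of $H$ which uses every edge, and $\Delta(\theta)$ is positive on $J$. We
give each edge $e$ of $H$ the weight
\[
w_e=\text{number of occurrences of $e$ in $\theta$}.
\]
Let $P_w$ be the law of the Markov chain on $H$ which starts in $z$ and chooses
edges in proportion to these weights. As $\theta$ is a cycle, the total weights
entering and leaving a vertex $v$ are equal, say to $w_v$. Hence
$(w_v/|\theta|)_v$ is the stationary distribution. By the ergodic theorem, each
edge $e$ almost surely has frequency $w_e/|\theta|$. If $\pi_n$ denotes the
first $n$ steps of the chain, we get
\begin{equation}\label{eq:drift}
\frac{\Delta(\pi_n)}{n}\longrightarrow\frac{\Delta(\theta)}{|\theta|}
\qquad P_w\text{-almost surely.}
\end{equation}
This limit is positive on $J$. There is thus $K$ such that the event
\[
E=\{\Delta(\pi_n)(s)\ge-K\text{ for all $n$ and all $s\in J$}\}
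\]
has probability at least $1-\eta$. (Such drift arguments are familiar for
probabilistic counter systems, see~\cite{BKKNK14}.)

Let $D$ bound the entries of the vectors $\pre(t)$. If a marking $m$ is at least
$D$ on $J$, then the same labels are available at $m$ and at $m^J$. Choose $j$
among $j_1,j_2,\dots$ such that $m_j\ge K+D$ on $J$, and define $P$ as follows.
Along $a_1\cdots a_j$, each deviating edge has a positive probability, so small
that $P(\Cyl(a_1\cdots a_j))\ge1-\eta$. After this prefix, and as long as the
markings $m$ have remained at least $D$ on $J$, we use the probabilities of the
chain at $m^J$. In all other situations the next edge is chosen uniformly. Only
finitely many positive values occur, so $P$ is bounded.

Since $C$ is a BSCC, $P_w$-almost every path $\rho'$, lifted to the product from
$(z,q)$, visits exactly the vertices of $C$ infinitely often. For such a path,
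$a_1\cdots a_j\rho'\notin W$. Along the paths of $E$, the measure $P$ copies the
chain for ever. Therefore $1-P(W)\ge(1-\eta)P_w(E)\ge1-2\eta$.
\end{proof}

We obtain the characterisation. As in~\cite{BM13}, countable intersections of
$\omega$-regular sets can be included at no cost.

\begin{theorem}\label{thm:petri}
Let $\cN$ be a Petri net and let $W\subseteq(T\cup\{\sharp\})^\omega$ be an
$\omega$-regular set, or a countable intersection of such sets. The following
are equivalent:
\begin{enumerate}
\item $W$ is robustly almost sure,
\item the infimum of $P(W)$ over all bounded measures $P$ is positive,
\item $W$ contains every settled run,
\item the strategy $h_\cN$ is winning for $(G_\cN,m_0,W)$,
\item Pl.~0 has a graded winning strategy for $(G_\cN,m_0,W)$.
\end{enumerate}
In particular, these conditions imply that $W$ is large.
\end{theorem}
\begin{proof}
The implications $1\Rightarrow2$ and $4\Rightarrow5$ are immediate. A settled
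run outside $W$ lies outside some $\omega$-regular set containing $W$, so
$2\Rightarrow3$ follows from Proposition~\ref{prop:measure}. Finally,
$3\Rightarrow4$ is Proposition~\ref{prop:strategy} and $5\Rightarrow1$ is
Proposition~\ref{prop:sound}.
\end{proof}

The next three examples show that ``graded'' can be replaced neither by
``move-counting'' nor by ``bounded'', and that bounded measures cannot be
replaced by constant weights. We write a transition $t$ as
$\pre(t)\to\post(t)$. In each example, $W$ is the set of runs which reach a dead
marking.

\begin{example}[\textbf{Set with a move-counting winning strategy which is not
robustly almost sure}]\label{ex:walk}
Take one place $x$ with one token, and the transitions $x\to2x$ and $x\to0$.
Pl.~0 wins by emptying $x$, a move which depends only on the current marking.
If the first transition has probability $2/3$, then $P(W)=1/2$.
\end{example}

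\begin{example}[\textbf{Robustly almost sure set without a bounded winning
strategy}]\label{ex:load}
We adapt the idea of~\cite[Example~3.3]{BM13}. Start with one token on $s$, and
take the transitions
\[
s\to s+y,\qquad s\to r,\qquad r+y\to r+x,\qquad r+x+y\to r+2y.
\]
Once $r$ is marked, the number of tokens is constant, and the marking is dead
exactly when $y$ is empty. At her $n$th move, Pl.~0 fires $s\to r$ if possible,
and then $r+y\to r+x$ as often as possible but at most $n$ times. This graded
strategy wins. Against moves of length at most $b$, Pl.~1 puts $b+1$ tokens on
$y$ and fires $s\to r$. He then ends each of his moves with all these tokens
back on $y$, and $y$ is never emptied.
\end{example}

\begin{example}[\textbf{Set of probability 1 for all constant weights which is
not robustly almost sure}]
We use von Neumann's method for unbiasing a coin. Start from the marking $q+f$,
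and take the transitions
\[
\begin{array}{llll}
f\to a, & q+a\to q_a+f, & q_a+a\to q+f, & q_a+b\to q+f+x,\\
f\to b, & q+b\to q_b+f, & q_b+b\to q+f, & q_b+a+x\to q+f.
\end{array}
\]
The only choice is between $f\to a$ and $f\to b$. Two consecutive outcomes $ab$
increment $x$, while $ba$ decrements $x$, or leads to a dead marking if $x$ is
empty. If each transition has a constant positive weight, these two pairs are
equally likely, and $P(W)=1$. A bounded measure may however favour $a$ when $q$
is marked and $b$ otherwise. Then $x$ has positive drift and $P(W)<1$.
\end{example}

\section{Deciding robust correctness of Petri nets}

A net may have infinitely many sinks, so Theorem~\ref{thm:petri} does not yet
give an algorithm. We describe all sinks at once in Presburger arithmetic, as
was done for the bottom components of population protocols in~\cite{EGLM16}. We
rely on the following known results.

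\begin{theorem}\label{thm:known}
\leavevmode
\begin{enumerate}
\item From a Petri net one can compute, in elementary time, a Presburger formula
defining the pairs of markings that are reachable from each
other~\cite{Ler22a}.
\item Reachability in Petri nets is Ackermann-complete~\cite{LS19,CO21,Ler21}.
\item Reachability reduces in polynomial time to the question whether some dead
marking is reachable~\cite{CEP95}.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:decide}
Given a Petri net and a deterministic Muller automaton for a set
$W\subseteq(T\cup\{\sharp\})^\omega$, it is decidable whether $W$ is robustly
almost sure. The problem is Ackermann-complete.
\end{theorem}
\begin{proof}
Let $\cA=(Q,q_0,\delta,\cF)$ be the automaton. We form the net $\cN'$ with places
$S\uplus Q$, initial marking $m_0'=m_0+q_0$, and a transition
$\pre(t)+q\to\post(t)+\delta(q,t)$ for each pair $(t,q)$. The trees of runs of
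$\cN$ and $\cN'$ are isomorphic. Bounded measures thus correspond to each other,
and $W$ corresponds to an $\omega$-regular set $W'$.

Consider a sink $H$ of $\cN'$ whose vertices have exactly one token in $Q$. If
$H$ consists of a dead vertex, with its token on $q$, we call it \emph{losing}
when $\cA$ rejects $\sharp^\omega$ from $q$. Otherwise $H$ has no edge labelled
$\sharp$, and we call it \emph{losing} when the set of states marked somewhere
in $H$ is not in $\cF$. The sink of a settled run has $\Omega(H)\subseteq S$ by
(S2). By (S1), the run lies outside $W'$ exactly when this sink is losing.

We claim that some settled run lies outside $W'$ if and only if there are
$J\subseteq S$ and markings $m,m'$ such that
\begin{equation}\label{eq:cert}
m_0'\to^*m\to^*m',\qquad
m'-m\text{ is positive on $J$ and zero elsewhere},\qquad
m^J\text{ is in a losing sink}.
\end{equation}
Given such a run, (S2) and the finiteness of its sink provide $m$ and $m'$.
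Conversely, suppose that \eqref{eq:cert} holds, with sink $H$. Let $\pi$ and
$\sigma$ be sequences of transitions leading from $m_0'$ to $m$ and from $m$ to
$m'$. Let $\tau_n$ be a cycle of $H$ at $m^J$ containing all paths of $H$ of
length $n$. We consider the word
\[
\pi\,\sigma^{K_1}\tau_1\,\sigma^{K_2}\tau_2\cdots,
\]
where $K_n$ is so large that $\tau_n$ can be fired in its turn and leaves at
least $m(s)+n$ tokens on each $s\in J$. This is a settled run with sink $H$,
which proves the claim.

By Theorem~\ref{thm:petri}, it remains to decide \eqref{eq:cert}. The extended
markings $x$ with $\Omega(x)=J$ are the markings of the net obtained by deleting
the places of $J$. Let $R_J(x,y)$ define mutual reachability in this net. Then
$x$ belongs to a sink if and only if
\[
\exists b\ \forall y\ \Big[R_J(x,y)\Rightarrow\Big(\bigwedge_{s\notin J}y(s)\le b
\ \wedge\ \bigwedge_t\big(y\ge\pre(t)\Rightarrow R_J(x,y+\Delta(t))\big)\Big)\Big].
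\]
A state $q$ is marked in this sink if and only if
$\exists y\,(R_J(x,y)\wedge y(q)=1)$. The existence of $J$ satisfying the last
two conditions of \eqref{eq:cert} is therefore a Presburger property of
$(m,m')$. We can compute it, in elementary time, as a finite union of linear
sets.

Now take a net with two copies of the places of $\cN'$, both marked by $m_0'$,
which works in three phases. It first fires transitions of $\cN'$ on both copies
simultaneously, and then on the second copy only. Finally it chooses one of the
linear sets, removes its base vector once and removes its periods at will. This
net can finish with both copies empty exactly when \eqref{eq:cert} has a
solution. The upper bound follows from Theorem~\ref{thm:known}.

For the lower bound, observe that $T^\omega$ is robustly almost sure if and only
if no dead marking is reachable.
\end{proof}

\begin{remark}
The specification may also be given by a B\"uchi automaton or an LTL formula
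over $T\cup\{\sharp\}$, since these can be translated in elementary time.
Moreover, a preliminary phase can generate any initial marking from a given
Presburger set. We can thus decide whether $W$ is robustly almost sure from all
markings of such a set. This extends the qualitative result of~\cite{EGLM16} to
nets which create and destroy tokens.
\end{remark}

\section{Fairness on pushdown systems}

A \emph{pushdown system} has a finite set $Q$ of control states, a finite stack
alphabet $\Gamma$, and a finite set $A$ of rules $(q,\gamma)\to(q',\beta)$, where
$\gamma\in\Gamma$, $\beta\in\Gamma^*$ and $|\beta|\le2$. Such a rule labels an edge
from each configuration $(q,\gamma v)$ to $(q',\beta v)$. The pair $(q,\gamma)$ is
the \emph{head} of $(q,\gamma v)$, and we also view it as a configuration. We
denote the empty stack by $\epsilon$. We assume that every head has a rule, and
that the initial configuration $\kappa_0\in Q\times\Gamma$ cannot empty its
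stack. This is arranged by a bottom symbol and by idle loops.

Given $\cF\subseteq 2^Q$, let $W_\cF$ be the set of runs whose set of infinitely
often visited control states belongs to $\cF$. By taking a product, which does
not change the tree of runs, this covers all $\omega$-regular properties of
pushdown systems. It also covers properties of finite graphs given by complete
deterministic pushdown Muller automata without silent moves.

A set of configurations is \emph{regular} if, for each control state, its stacks
form a regular language. The following notion is a variant of extreme
fairness~\cite{Pnu83}. It amounts to letting Pl.~0 wait for a favourable
configuration before she plays a fixed word.

\begin{definition}
A run is \emph{fair} if the following holds for every regular set $R$ and every
word $w\in A^+$ which labels a path from all configurations of $R$: if the run
visits $R$ infinitely often, then infinitely many of these visits are followed
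by $w$.
\end{definition}

\begin{lemma}\label{lem:fair}
The set of fair runs is robustly almost sure and large.
\end{lemma}
\begin{proof}
There are countably many pairs $(R,w)$, so it is enough to treat one. The first
assertion is then Lemma~\ref{lem:bc}. For the second, Pl.~0 moves to $R$ and
plays $w$ whenever $R$ is still reachable.
\end{proof}

For a configuration $c$, let $\Heads(c)$ be the set of heads of the
configurations reachable from $c$ in zero or more steps. A configuration with
empty stack has no head and no successor. For a head $\kappa=(q,\gamma)$, we put
\[
\Ex(\kappa)=\{p\in Q:\kappa\to^*(p,\epsilon)\},\qquad
L(\kappa)=\{u\in\Gamma^*:\kappa\to^*(q,\gamma u)\},
\]
and we let $\St(\kappa)$ be the set of control states occurring in
$\Heads(\kappa)$. The language $L(\kappa)$ contains $\epsilon$ and is closed under
concatenation. We recall from~\cite{EHRS00} that the sets of configurations
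reachable from a regular set, and able to reach a regular set, are regular, and
that nondeterministic automata for them are computable in polynomial time. In
particular $L(\kappa)$ is regular.

\begin{definition}\label{def:sustain}
A head $\kappa$ is \emph{self-sustaining} if:
\begin{enumerate}
\item[(H1)] every $\kappa'\in\Heads(\kappa)$ satisfies
$\kappa\in\Heads(\kappa')$ or $\Ex(\kappa')\ne\emptyset$;
\item[(H2)] for every $p\in\Ex(\kappa)$, there is $u\in L(\kappa)$ such that
$\kappa\in\Heads(p,u)$.
\end{enumerate}
\end{definition}

These heads play the role that the sinks of settled runs had for Petri nets. The
next proof uses the decomposition of a run at its minimal stack heights, as
in~\cite{EKM06}.

\begin{proposition}\label{prop:fairhead}
For every fair run, there is a self-sustaining head $\kappa\in\Heads(\kappa_0)$
such that $\St(\kappa)$ is the set of control states visited infinitely often.
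\end{proposition}
\begin{proof}
There are infinitely many times after which the stack never becomes shorter than
it is at that time. Some head $\kappa=(q,\gamma)$ occurs at infinitely many of
them. Let $(q,\gamma v)$ be the configuration at the first such occurrence. All
later configurations have the form $(p,v'v)$, with $v'\ne\epsilon$ and
$\kappa\to^*(p,v')$. Hence only heads of $\Heads(\kappa)$ occur from then on. All
of them occur infinitely often, by fairness applied to the set of configurations
with head $\kappa$.

If $\kappa'\in\Heads(\kappa)$ and $\Ex(\kappa')=\emptyset$, then all heads
following an occurrence of $\kappa'$ lie in $\Heads(\kappa')$. This gives (H1).
For (H2), let $w$ lead from $\kappa$ to $(p,\epsilon)$. The run visits the regular
set $\{(q,\gamma uv):u\in L(\kappa)\}$ infinitely often. By fairness, at
arbitrarily late times it is in a configuration $(p,uv)$ with $u\in L(\kappa)$.
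It then returns to the head $\kappa$ without exposing $v$, so
$\kappa\in\Heads(p,u)$.
\end{proof}

In (H2) the word $u$ depends on $p$. We first remove this dependence.

\begin{lemma}\label{lem:barrier}
Let $\kappa=(q,\gamma)$ be self-sustaining. There is a non-empty path $\lambda$
from $\kappa$ to a configuration $(q,\gamma u)$ such that $\kappa\in\Heads(p,u)$
for all $p\in\Ex(\kappa)$.
\end{lemma}
\begin{proof}
Let $c$ be reachable from $\kappa$, with $\kappa\notin\Heads(c)$. By (H1), the
symbols of $c$ can be popped one after the other. Hence $c\to^*(p',\epsilon)$ for
some $p'$, and $p'\in\Ex(\kappa)$.

If $\Ex(\kappa)=\emptyset$, this shows that any successor of $\kappa$ can return to
the head $\kappa$, which gives $\lambda$. Otherwise, let
$\Ex(\kappa)=\{p_1,\dots,p_r\}$. We construct $u_0=\epsilon,u_1,\dots,u_r$ in
$L(\kappa)$, each a prefix of the next, such that $\kappa\in\Heads(p_j,u_j)$. If
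$\kappa\in\Heads(p_j,u_{j-1})$, we let $u_j=u_{j-1}$. If not, we note that
\[
\kappa\to^*(q,\gamma u_{j-1})\to^*(p_j,u_{j-1}).
\]
By the first paragraph, $(p_j,u_{j-1})\to^*(p',\epsilon)$ for some
$p'\in\Ex(\kappa)$. We let $u_j=u_{j-1}u'$, where $u'$ is given by (H2) for $p'$.
Adding symbols at the bottom of a stack does not remove any reachable head, so
$u=u_r$ has the required property. It is non-empty, and so is any path $\lambda$
from $\kappa$ to $(q,\gamma u)$.
\end{proof}

A copy of $u$ on the stack is thus a barrier: when everything above it has been
popped, the system can return to $\kappa$ and build new copies.

\begin{proposition}\label{prop:sustain}
Let $\kappa\in\Heads(\kappa_0)$ be self-sustaining and $0<\eta<1$. There is a
bounded measure under which, with probability at least $1-2\eta$, the set of
control states visited infinitely often is $\St(\kappa)$.
\end{proposition}
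\begin{proof}
Write $\kappa=(q,\gamma)$ and take $\lambda,u$ from Lemma~\ref{lem:barrier}. We fix
a path from $(p,u)$ to a configuration with head $\kappa$ for each
$p\in\Ex(\kappa)$. For each $\kappa'\in\Heads(\kappa)$, we fix a path from $\kappa'$
to a configuration with head $\kappa$ if there is one, and otherwise, using (H1),
a path from $\kappa'$ to an empty stack. Let $C$ bound the lengths of these
paths, and put
\[
N=C+|u|+2,\qquad \ell=C+N|\lambda|,\qquad D=\ell+|u|+1.
\]

The measure first follows a path from $\kappa_0$ to some $(q,\gamma v)$, and then
$\lambda^K$, where $K$ is chosen below. Deviating rules are given positive
probabilities so small that this prefix has probability at least $1-\eta$. From
now on, ``the stack'' means the part above $v$. We keep a list of
\emph{barriers}, which initially consists of the $K$ copies of $u$ just pushed.
Each barrier is created immediately below the top symbol of a configuration with
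head $\kappa$. Hence, when a barrier is first \emph{uncovered}, that is, when
nothing remains above it, the control state is in $\Ex(\kappa)$. If
$\Ex(\kappa)=\emptyset$, this never happens and the stack never becomes empty. Only
in this case can $u$ be empty, and barriers are then simply counted.

As long as the stack is non-empty, the run proceeds in rounds. Each round has a
\emph{plan}.
\begin{enumerate}
\item[(a)] If a barrier is uncovered, in state $p$, we delete it from the list.
The plan is the fixed path from $(p,u)$, followed by $\lambda^N$.
\item[(b)] Otherwise let $\kappa'\in\Heads(\kappa)$ be the current head. If
$\kappa\in\Heads(\kappa')$, the plan is the fixed path from $\kappa'$, followed by
$\lambda^N$.
\item[(c)] In the remaining case, the plan is the fixed path from $\kappa'$, which
pops the top symbol.
\end{enumerate}
Plans are non-empty and have length at most $\ell$. A round \emph{succeeds} when
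its plan is completed. In cases (a) and (b), the $N$ new copies of $u$ are then
added to the list. A round \emph{fails}, and ends at once, when a rule deviating
from the plan is applied. Every step of a round is taken from a configuration
whose top symbol lies above $v$ and above all listed barriers. Listed barriers
therefore stay intact, and can be uncovered only at the end of a round.

During the rounds, each applicable deviating rule has probability
$1/(2\ell|A|(D+1))$, and the planned rule has the remaining probability. In all
situations not described so far, rules are chosen uniformly. This defines a
bounded measure. Whatever the past, a round fails with probability at most
$1/(2(D+1))$.

Between rounds, consider the quantity
\[
\Phi=(|u|+1)\cdot(\text{number of listed barriers})-(\text{height of the stack}).
\]
Initially $\Phi=K-1$. A successful round of type (c) increases $\Phi$ by $1$. A
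successful round of type (a) or (b) increases it by at least
\[
(|u|+1)(N-1)-C-N|u|=1.
\]
A failed round decreases it by at most $D$. We can thus couple the rounds with
independent variables $X_1,X_2,\dots$, equal to $-D$ with probability
$1/(2(D+1))$ and to $1$ otherwise, in such a way that the $j$th round changes
$\Phi$ by at least $X_j$. These variables have mean $1/2$. By the law of large
numbers, for $K$ large enough, with probability at least $1-\eta$ their partial
sums stay above $1-K$ and tend to infinity.

On this event $\Phi$ stays positive, so the list is never empty between rounds.
If $\Ex(\kappa)\ne\emptyset$, then $u\ne\epsilon$, and the stack is not empty
either. In both cases there are infinitely many rounds and $v$ is never exposed,
so that only heads of $\Heads(\kappa)$ occur. Since $\Phi$ tends to infinity,
infinitely many barriers are created, and $\kappa$ occurs infinitely often. By
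Lemma~\ref{lem:fair}, all heads of $\Heads(\kappa)$ then almost surely occur
infinitely often.
\end{proof}

\begin{theorem}\label{thm:pushdown}
Consider a pushdown system and $\cF\subseteq2^Q$. The following are equivalent:
\begin{enumerate}
\item $W_\cF$ is robustly almost sure,
\item the infimum of $P(W_\cF)$ over all bounded measures $P$ is positive,
\item $\St(\kappa)\in\cF$ for every self-sustaining head
$\kappa\in\Heads(\kappa_0)$,
\item $W_\cF$ contains every fair run.
\end{enumerate}
These conditions imply that $W_\cF$ is large. If $\cF$ is given as a list, or by
a parity, Rabin or Streett condition, they are decidable in polynomial time.
\end{theorem}
\begin{proof}
The implication $1\Rightarrow2$ is immediate, $2\Rightarrow3$ follows from
Proposition~\ref{prop:sustain}, and $3\Rightarrow4$ from
Proposition~\ref{prop:fairhead}. Lemma~\ref{lem:fair} gives $4\Rightarrow1$ and
largeness.

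There are $|Q||\Gamma|$ heads. For each head $\kappa$, we compute in polynomial
time $\Heads(\kappa)$, $\Ex(\kappa)$, and automata for $L(\kappa)$ and for the
languages $\{u:\kappa\in\Heads(p,u)\}$, $p\in Q$. Condition (H1) can then be read
off, and (H2) consists of at most $|Q|$ tests that two automata have a common
word. Hence assertion~3 can be checked in polynomial time.
\end{proof}

\section{More on graded strategies}

It remains to see that fairness cannot be replaced by graded strategies in
Theorem~\ref{thm:pushdown}. Unlike a Petri net, a pushdown system can offer a
choice which is available only when its memory is exhausted.

\begin{example}[\textbf{Robustly almost sure set on a pushdown system without a
graded winning strategy}]\label{ex:fall}
Take the states $\mathit{up}$, $\mathit{down}$ and $\mathit{done}$, the stack
symbols $a$ and $\bot$, the initial configuration $(\mathit{up},\bot)$, and the
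following rules, for $\gamma\in\{a,\bot\}$:
\[
\begin{array}{lll}
(\mathit{up},\gamma)\to(\mathit{up},a\gamma), &
(\mathit{down},a)\to(\mathit{down},\epsilon), &
(\mathit{down},\bot)\to(\mathit{done},\bot),\\
(\mathit{up},\gamma)\to(\mathit{down},\gamma), &
(\mathit{down},\bot)\to(\mathit{up},\bot), &
(\mathit{done},\gamma)\to(\mathit{done},\gamma).
\end{array}
\]
Let $W$ be the set of runs which reach $\mathit{done}$. A fair run can neither
stay in $\mathit{up}$ for ever nor visit $(\mathit{down},\bot)$ infinitely often.
Hence $W$ contains all fair runs, and is robustly almost sure. Suppose now that
the $n$th move of Pl.~0 has length at most $b_n$. Pl.~1 ends his $n$th move in
state $\mathit{up}$ with more than $b_n$ symbols $a$ on the stack, after first
going to the bottom and restarting if necessary. Pl.~0 never reaches the bottom,
and loses.
\end{example}

Table~\ref{tab} collects the results for $\omega$-regular winning conditions. Its
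first row follows from~\cite{VV06} and from the positional determinacy proved
in~\cite{BGK03}. Example~\ref{ex:walk} is used twice, since it can also be read
as a pushdown system.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c}
 & robust $\Rightarrow$ graded strategy & robust $\Rightarrow$ large
 & large $\Rightarrow$ robust\\ \hline
Finite graphs & yes & yes & yes\\
Petri nets & yes (Theorem~\ref{thm:petri}) & yes (Theorem~\ref{thm:petri})
 & no (Example~\ref{ex:walk})\\
Pushdown systems & no (Example~\ref{ex:fall}) & yes (Theorem~\ref{thm:pushdown})
 & no (Example~\ref{ex:walk})\\
Arbitrary graphs & no & no (Example~\ref{ex:tree}) & no
\end{tabular}
\caption{Robustly almost sure (``robust'') $\omega$-regular sets. On every graph,
a set won by a graded strategy is both robustly almost sure and large.}
\label{tab}
\end{table}

\end{document}
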